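# The optimal signal strength for support recovery with $\mathbb L_2$-Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the variables selected by $\mathbb L_2$-Boosting in a linear regression with $n$ observations, $p$ predictors and $S$ active coefficients, the smallest of which has size $\alpha$. Under the exact recovery condition, a restricted eigenvalue condition and an $\ell_1$ bound, Champion, Cierco-Ayrolles, Gadat and Vignes obtained support recovery when $\alpha$ exceeds a small negative power of $\log n$. They left the optimal condition open. We show that its order is $(\log p/n)^{1/3}$, for every step length. Above this level, an explicit stopping rule recovers the support. Below it, there are nearly orthonormal dictionaries on which no iteration does. More generally, the worst-case number of missed variables is of order $S\log p/(n\alpha^2)$. For correlated Gaussian designs, we also remove the $\ell_1$ bound and give a sufficient sample size with explicit constants.

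**Keywords** Boosting, matching pursuit, support recovery, beta-min condition, high dimension.

## 1 Introduction

**Context** We observe an i.i.d. sample $(X_i,Y_i)_{i\le n}$ from the model
$$Y=f(X)+\varepsilon,\qquad f=\sum_{j=1}^p a_jg_j ,$$
where $(g_j)$ is a known dictionary. The aim is to find $\mathcal S=\{j:a_j\ne0\}$. Throughout,
$$S=|\mathcal S|\ge1,\qquad \alpha=\min_{j\in\mathcal S}|a_j|,\qquad \tau=\sqrt{\log p/n}.$$

Theorem 2.3 of Champion et al. [CCGV14] states that $\mathbb L_2$-Boosting recovers $\mathcal S$ when $\alpha\ge(\log n)^{-\kappa}$, for a suitable $\kappa<1/6$. For polynomial $p$, they state the condition $\alpha\ge n^{-\kappa}$, for a suitable $\kappa<1/12$. They point out that Orthogonal Matching Pursuit (OMP) only needs $\alpha\gtrsim\tau$, and they leave the optimal condition for Boosting open.

We settle this question up to constants. The condition is $\alpha\gtrsim\sqrt S\,\tau$ for a given sparsity, and $\alpha\gtrsim\tau^{2/3}$ over the $\ell_1$ ball used in [CCGV14]. When $\log p=n^{1-\xi}$, the level $(\log n)^{-\kappa}$ is thus lowered to $n^{-\xi/3}$, and it cannot be lowered further. In particular, the guarantee known for OMP is false for Boosting.

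**Related works** Prediction consistency of $\mathbb L_2$-Boosting in high dimension is due to Bühlmann [Büh06]. Luo, Spindler and Kueck [LSK25] give prediction rates under sparse eigenvalue conditions.

The exact recovery condition was introduced by Tropp [Tro04] for OMP. Gribonval and Vandergheynst [GV06] showed that it also keeps plain matching pursuit inside the support. With noise, Zhang [Zha09] and Cai and Wang [CW11] stop OMP when all correlations are small and reach the level $\tau$. Our sufficient condition is a short adaptation of these arguments, and most of the work lies in showing that it is optimal.

Known failures of Boosting concern other regimes. Vogt [Vog18] gives noiseless examples that have the restricted nullspace property but violate the exact recovery condition. Tiomoko [Tio26] describes false selections for fixed sparsity and $\log p\asymp n$. Kapetanios et al. [KSV26] prove exact recovery for a different procedure, which includes multiple testing.

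For Gaussian designs, the sample size $2S\log p$ appears in the work of Wainwright [Wai09] on the Lasso. It also appears in the work of Fletcher and Rangan [FR12] on OMP, which refines that of Tropp and Gilbert [TG07].

**Organisation of the paper** Section 2 presents the algorithm, the sufficient condition and its converse. Section 3 deals with Gaussian designs, and Section 4 concludes. We outline the arguments after the statements and give the complete proofs in Appendices A and B.

## 2 Support recovery over bounded dictionaries

### 2.1 The noisy Boosting algorithm

We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb L_2(P)$, where $P$ is the law of $X$, and $\langle\cdot,\cdot\rangle_{(n)}$ for its empirical version. The corresponding Gram matrices of the dictionary are $\Sigma$ and $\hat\Sigma$. We set $\Theta=\Sigma_{\mathcal{SS}}^{-1}$ and denote its rows by $\Theta_j$. The model may depend on $n$, and "with high probability" means with probability tending to one. The step length $\gamma\in(0,1]$ is fixed.

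> **Algorithm 1** ($\mathbb L_2$-Boosting; Algorithm 2 of [CCGV14]). Start from $\hat a^0=0$. For $k=0,1,\dots$:
>
> **Step 1.** Compute $R_k=Y-\sum_j\hat a^k_jg_j$, the correlations $\phi^k_j=\langle R_k,g_j\rangle_{(n)}$ and $M_k=\max_j|\phi_j^k|$.
>
> **Step 2.** Select the smallest $j$ with $|\phi^k_j|=M_k$. Add $\gamma\phi^k_j$ to the $j$-th coordinate of $\hat a^k$ to obtain $\hat a^{k+1}$.

Let $\hat{\mathcal S}_k$ be the set of variables selected in the first $k$ iterations.

### 2.2 A sufficient condition

The constants $K,\sigma,B,\eta,\lambda$ below do not depend on $n$.

**Hypothesis $\mathbf H_{\mathbf{dim}}$**

1. $\mathbb E\,g_j(X)^2=1$ and $|g_j|\le K$ for all $j$.
2. $p\to\infty$ and $\log p=o(n)$.
3. The noise is independent of $X$ and has a fixed centred law with variance $\sigma^2<\infty$.
4. $\|a\|_1\le B$.

**Hypothesis $\mathbf H_{\mathbf S}$** $\ \max_{j\notin\mathcal S}\|\Theta\,\Sigma_{\mathcal Sj}\|_1\le1-\eta$, with $\eta\in(0,1]$.

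**Hypothesis $\mathbf H_{\mathbf{RE}^-}$** The smallest eigenvalue of $\Sigma_{\mathcal{SS}}$ is at least $\lambda>0$.

These are the hypotheses of [CCGV14], with two relaxations: that paper requires $\log p=O(n^{1-\xi})$ and more than $4/\xi$ moments of the noise. We read its strict inequality in $\mathbf H_{\mathbf S}$ as uniform in $n$. Some margin is unavoidable, since otherwise an inactive variable could be an arbitrarily close copy of an active one.

We stop Algorithm 1 at
$$\hat k=\min\{k:\ M_k\le A\tau(1+\|\hat a^k\|_1)\},\tag{1}$$
where $A$ is any constant with $A\ge2(3K^2+5K\sigma)(1+B)/\eta$.

**Theorem 2.1 (Support recovery)** *Assume $\mathbf H_{\mathbf{dim}}$ and $\mathbf H_{\mathbf S}$. The following statements hold with high probability.*

*(i) The time $\hat k$ is finite and $\hat{\mathcal S}_{\hat k}\subset\mathcal S$.*

*(ii) If $\mathbf H_{\mathbf{RE}^-}$ also holds, then, with $C=4A(1+B)/\lambda$,*
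$$|\mathcal S\setminus\hat{\mathcal S}_{\hat k}|\le C^2\,\frac{S\tau^2}{\alpha^2}.$$

*(iii) Under the same hypotheses, $\hat{\mathcal S}_{\hat k}=\mathcal S$ as soon as $\alpha>C\tau\min\{\sqrt S,\ \max_j\|\Theta_j\|_1\}$.*

**Remark 1** The proof is unchanged if $\mathbf H_{\mathbf S}$ and $\mathbf H_{\mathbf{RE}^-}$ are imposed on $\hat\Sigma$ instead of $\Sigma$. It also covers bounded $p$, provided $\log p$ is replaced by $\log(p\vee n)$ in $\tau$.

### 2.3 Optimality

The factor $\sqrt S$ comes from converting a bound on correlations into a bound on coefficients. OMP avoids it because its residual is orthogonal to all the selected variables. The next theorem shows that Boosting cannot avoid it, whatever the step length and the stopping rule.

**Theorem 2.2 (Converse)** *Fix $\gamma\in(0,1]$ and $\theta\in(0,1/8]$. There are $c,\eta>0$, depending only on $\gamma$ and $\theta$, with the following property. Let $p,S,\alpha$ be sequences such that*
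$$p\to\infty,\qquad\log p=o(n),\qquad S\le p/2,\qquad 4\tau\le\alpha\le c/S,$$
*and set $q=\lfloor cS\tau^2/\alpha^2\rfloor$.*

*(i) There is a model with these values of $p,S,\alpha$ and with $\mathcal N(0,1)$ noise that satisfies the three hypotheses with $K=2$, $B=1$, margin $\eta$ and $\lambda=1-2\theta$, and for which, with high probability,*
$$\forall k\ge0,\qquad \hat{\mathcal S}_k\subset\mathcal S\ \Longrightarrow\ |\mathcal S\setminus\hat{\mathcal S}_k|\ge q .$$

*(ii) If moreover $S\le p^c$, the model can be chosen so that the inactive variables are independent of the active ones, all the eigenvalues of $\Sigma$ lie in $[1-2\theta,1+2\theta]$, and, with high probability,*
$$\min_{k\ge0}|\hat{\mathcal S}_k\,\triangle\,\mathcal S|\ge q .$$

The bound of Theorem 2.1(ii) therefore has the right order. Part (ii) shows that this remains true when $\mathbf H_{\mathbf S}$ holds with the largest possible margin and $\Sigma$ is arbitrarily close to the identity.

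Here is the mechanism. An active variable $z$ has correlations $\pm\theta/\sqrt m$ with $m\asymp\alpha^2/\tau^2$ other active variables $x_1,\dots,x_m$. In a first phase, each $x_i$ is selected exactly once. This leaves an error of order $\tau$ on its coefficient, and these errors together cancel the correlation of $z$ with the residual. Auxiliary variables make a single step on $x_i$ sufficient, even for small $\gamma$. In a second phase, neither $z$ nor the $x_i$ can be selected, and inactive variables enter first.

**Corollary 2.3 (Cube-root threshold)** *Let $\gamma\in(0,1]$, $p\ge n^{1/3}$ and $\log p=o(n)$.*

*(i) Under the three hypotheses, if $\alpha>(C^2B\log p/n)^{1/3}$, then $\mathbb P(\hat{\mathcal S}_{\hat k}=\mathcal S)\to1$.*

*(ii) There are $c'>0$ and models satisfying the three hypotheses, with $\alpha=c'(\log p/n)^{1/3}$, for which $\mathbb P(\exists k:\hat{\mathcal S}_k=\mathcal S)\to0$.*

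**Proof** Since $S\alpha\le B$, the condition in (i) gives $\alpha>C\sqrt S\tau$. For (ii), apply Theorem 2.2 with $\alpha^3=c^2\tau^2/2$ and $S=\lfloor c/\alpha\rfloor$. For large $n$, we have $\alpha\ge4\tau$ and $c/(2\alpha)\le S\le p/2$, so that $q\ge1$. □

## 3 Support recovery with Gaussian designs

The $\ell_1$ bound confines exact recovery in Section 2 to $S\lesssim\sqrt{n/\log p}$. For Gaussian designs, we can drop it and reach $S\asymp n/\log p$.

**Hypothesis $\mathbf H_{\mathbf G}$** The vector $(g_j(X))_j$ has law $\mathcal N(0,\Sigma)$, with $\Sigma_{jj}=1$. The noise is independent of it and has law $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed. Moreover, $n+\|f\|\le p^D$ for some constant $D$.

Define
$$N_1=\frac{2S\log p}{\lambda\eta^2},\qquad N_2=\max_{j\in\mathcal S}\frac{\sigma^2}{a_j^2}\Big(\frac{\|\Theta_j\|_1}{\eta}\sqrt{2\log p}+\sqrt{2\Theta_{jj}\log S}\Big)^2 .$$
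For a fixed $\beta>0$, we use a scale-free stopping rule of the kind found in [FR12, LSK25]:
$$\tilde k=\min\{k:\ M_k\le\psi\|R_k\|_{(n)}\},\qquad \psi=\sqrt{2(1+\beta)}\;\tau/\eta.\tag{2}$$

**Theorem 3.1 (Gaussian designs)** *Assume $\mathbf H_{\mathbf G}$, $\mathbf H_{\mathbf S}$ and $\mathbf H_{\mathbf{RE}^-}$. If $n\ge(1+2\beta)(N_1+N_2)$, then $\hat{\mathcal S}_{\tilde k}=\mathcal S$ with high probability, for every $\gamma\in(0,1]$.*

For $\Sigma=I$, rule (2) involves no unknown parameter, and the condition reads
$$n\ge(1+2\beta)\Big(2S\log p+\frac{\sigma^2}{\alpha^2}\big(\sqrt{2\log p}+\sqrt{2\log S}\big)^2\Big).$$
The first term is the sample size that [FR12] obtains for OMP when $S\alpha^2/\sigma^2\to\infty$. When $S=p^{o(1)}$, the second is equivalent to $2\sigma^2\log(p/S-1)/\alpha^2$. Below that sample size, and for $S\ge6$, no selector has vanishing worst-case Hamming risk [NT20, Proposition 3.1].

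As in [TG07], the proof compares the algorithm with a run restricted to $\mathcal S$. The idea of using a Brownian motion to avoid a union bound over the iterations comes from [FR12]. There it relies on the orthogonal increments of OMP, which Boosting does not have, so we use a Gaussian comparison inequality instead. Missed variables are excluded by a leave-one-out argument.

## 4 Concluding remarks

Under the hypotheses of [CCGV14], $\mathbb L_2$-Boosting needs active coefficients of order $(\log p/n)^{1/3}$ in the worst case. The level $(\log p/n)^{1/2}$ suffices when the rows of $\Theta$ are bounded in $\ell_1$. We have not optimised the constants of Section 2, and those of Theorem 2.2 depend on $\gamma$. Theorem 3.1 is only a sufficient condition. The multi-task algorithms of [CCGV14] are not treated here.

## A Appendix: Proofs for bounded dictionaries

Set $u^k=a-\hat a^k$, $E=\hat\Sigma-\Sigma$ and $e_j=\langle g_j,\varepsilon\rangle_{(n)}$. Then
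$$\phi^k=\Sigma u^k+Eu^k+e.\tag{3}$$
If the variable $j$ selected at time $k$ satisfies $\hat\Sigma_{jj}\le3/2$, then
$$\|R_k\|_{(n)}^2-\|R_{k+1}\|_{(n)}^2=\gamma(2-\gamma\hat\Sigma_{jj})M_k^2\ge\gamma M_k^2/2.\tag{4}$$

### A.1 Concentration inequalities

Besides the inequalities of Hoeffding and Bernstein, we use three classical facts [BLM13, DS01]. Let $Z$ and $Z'$ be centred Gaussian vectors in $\mathbb R^N$.

- **(G1)** If all the variances of $Z$ are at most $s^2$, each of the two tails of $\max_iZ_i-\mathbb E\max_iZ_i$ beyond $t$ has probability at most $e^{-t^2/(2s^2)}$.
- **(G2)** (Sudakov–Fernique) If $\mathbb E(Z_i-Z_j)^2\le\mathbb E(Z_i'-Z_j')^2$ for all $i,j$, then $\mathbb E\max Z_i\le\mathbb E\max Z_i'$. In particular, if $\mathbb E(Z_i-Z_j)^2\ge s^2$ for all $i\neq j$, then $\mathbb E\max Z_i$ is at least an absolute constant times $s\sqrt{\log N}$.
- **(G3)** For $N'\le N$, the singular values of an $N\times N'$ standard Gaussian matrix lie within $\sqrt{N'}+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.

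**Lemma A.1** *Under $\mathbf H_{\mathbf{dim}}$, with high probability, $\max_{j,l}|E_{jl}|\le3K^2\tau$ and $\|e\|_\infty\le5K\sigma\tau$.*

**Proof** Hoeffding's inequality gives $\mathbb P(|E_{jl}|>3K^2\tau)\le2p^{-9/2}$. Next, write $e_j=\langle g_j-\mathbb Eg_j,\varepsilon\rangle_{(n)}+\bar\varepsilon\,\mathbb Eg_j$, where $\bar\varepsilon$ is the sample mean of the noise. By Hoeffding's inequality given $\varepsilon$, the first term exceeds $2K\|\varepsilon\|_{(n)}\tau$ in modulus with probability at most $2p^{-2}$. Finally, $|\mathbb Eg_j|\le1\le K$, and with high probability $\|\varepsilon\|_{(n)}\le2\sigma$ and $|\bar\varepsilon|\le\sigma\tau$. A union bound concludes. □

### A.2 Proof of Theorem 2.1

We work on the event of Lemma A.1. Let $t_k=\tau(1+\|\hat a^k\|_1)$. Since $1+\|u^k\|_1\le(1+B)(1+\|\hat a^k\|_1)$, Equation (3) and the choice of $A$ give
$$\|\phi^k-\Sigma u^k\|_\infty\le\eta At_k/2 .$$

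**Proof of (i)** Before $\hat k$ we have $M_k>A\tau$, so $\hat k$ is finite by (4). Let $k<\hat k$, and suppose that $u^k$ is supported in $\mathcal S$. For $j\notin\mathcal S$, we have $(\Sigma u^k)_j=\Sigma_{j\mathcal S}\Theta\,(\Sigma u^k)_{\mathcal S}$. Hence
$$|\phi^k_j|\le(1-\eta)(M_k+\eta At_k/2)+\eta At_k/2\le(1-\eta)M_k+\eta At_k<M_k .$$
The selected variable is thus active, and (i) follows by induction.

**Proof of (ii)** Let $u=u^{\hat k}$ and $V=\|(\Sigma u)_{\mathcal S}\|_\infty$. Rule (1) and $\mathbf H_{\mathbf{RE}^-}$ give
$$V\le2A\tau(1+B+\|u\|_1),\qquad \|u\|_2\le\sqrt S\,V/\lambda,\qquad\|u\|_1\le SV/\lambda .$$
If $\alpha\le C\tau$, the claim is trivial. Otherwise $S\le B/\alpha$ yields $4AS\tau\le\lambda$. Then $\|u\|_1\le(1+B+\|u\|_1)/2$, so $\|u\|_1\le1+B$ and $V\le\lambda C\tau$. Therefore $\|u\|_2^2\le C^2S\tau^2$. Each missed variable contributes at least $\alpha^2$ to $\|u\|_2^2$.

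**Proof of (iii)** Since $\Theta_{jj}\ge1$, the assumption implies $\alpha>C\tau$. The previous paragraph and $\lambda\le1$ then give $|u_j|\le C\tau\min\{\sqrt S,\|\Theta_j\|_1\}<|a_j|$ for all $j\in\mathcal S$. □

### A.3 Proof of Theorem 2.2

We prove both parts together. If $q=0$, a dictionary of independent signs with active coefficients $\alpha$ will do, so assume $q\ge1$. Put $\delta=\gamma/4$, fix an even integer $d\ge\theta^{-2}$, and let $\rho=(1-\delta)/d$. The other constants are chosen in this order:

1. $c_0\in(0,1]$ is the absolute constant in (E4) below.
2. $L$ is large, depending on $\gamma$ and $\theta$.
3. $\kappa=4$ in case (i), and $\kappa=c_0/L$ in case (ii).
4. $\eta$ is small. It is used only in case (i).
5. $c$ is small, depending on all the above.

Set $b=L\alpha$ and $\zeta=\kappa\tau$, so that $\zeta\le\alpha$. Choose an odd integer $m$ with
$$\alpha\le\sqrt m\,\zeta\le2\alpha.\tag{5}$$
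Note that $Sb\le Lc$ and $S\tau\le c/4$ are as small as we wish.

**Step 1: the dictionary.** Let $y_{ril},x'_{ri},z'_r$, for $r\le q$, $i\le m$ and $l\le d$, be independent uniform signs. Define
$$x_{ri}=\rho\sum_ly_{ril}+\sqrt{1-d\rho^2}\,x'_{ri},\qquad z_r=\omega\,\mathrm{sign}\Big(\sum_i(-1)^ix'_{ri}\Big)+\sqrt{1-\omega^2}\,z'_r .$$
Here $\omega=\theta/(\mu\sqrt{1-d\rho^2})$ and $\mu=m^{-1/2}\,\mathbb E|\sum_ix'_{ri}|$. Hölder's inequality with the fourth moment gives $\mu\ge3^{-1/2}$, so $\omega<1$. The only non-zero correlations between distinct variables $x,y,z$ are
$$\langle x_{ri},y_{ril}\rangle=\rho,\qquad\langle z_r,x_{ri}\rangle=(-1)^i\theta/\sqrt m .$$
All the variables $x,y,z$ are active. By (5), their number $q(1+m+md)$ is at most $S/2$ for small $c$.

We complete the dictionary with further independent signs $h_1$, $h'$ and $w_j$.

- In case (i), we add two active variables, $h_1$ and $h_2=\theta h_1+\sqrt{1-\theta^2}\,h'$. We split the $p-S$ inactive indices into two groups of nearly equal size. In group $\iota\in\{1,2\}$, we set $g_j=(1-\eta)h_\iota+\sqrt{\eta(2-\eta)}\,w_j$.
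- In case (ii), the inactive variables are $g_j=w_j$. We split them into $q$ groups of nearly equal size.

In both cases, each group has at least $\sqrt p$ elements for large $n$. Additional independent signs, called fillers, bring the number of active variables to $S$.

All the variables have unit norm and are bounded by 2. Hypothesis $\mathbf H_{\mathbf S}$ holds with margin $\eta$ in case (i) and margin 1 in case (ii). The $x$–$y$ part of $\Sigma_{\mathcal{SS}}-I$ has operator norm $\rho\sqrt d\le\theta$, and the rest has operator norm $\theta$. The eigenvalue claims follow.

**Step 2: the coefficients.** Let
$$b_i=b(1-\delta i/m),\qquad v_i=-(-1)^i\frac{\alpha}{\theta\sqrt m}.$$
By (5), $|v_i|\le\zeta/\theta$. Define
$$a_{z_r}=\alpha,\qquad a_{x_{ri}}=\gamma b_i+v_i,\qquad a_{y_{ril}}=\frac{(1-\gamma)b_i-(1-\theta^2)v_i}{1-\delta}+(-1)^l\frac b4\mathbf 1_{\gamma=1}.$$
The fillers have coefficient $\alpha$, and $(a_{h_1},a_{h_2})=(b/4,-\theta b/4)$.

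For large $L$, all the active coefficients have modulus in $[\alpha,2b]$. Hence $\|a\|_1\le2Sb\le1$ for small $c$. Direct substitution gives
$$(\Sigma a)_{x_{ri}}=b_i,\qquad \alpha+\frac\theta{\sqrt m}\sum_i(-1)^iv_i=0 .\tag{6}$$
Since $(1-\gamma)/(1-\delta)\le1-3\delta$, and $1-3\delta=1/4$ when $\gamma=1$, we also have
$$|a_{y_{ril}}|\le(1-3\delta)b+2\alpha/\theta.\tag{7}$$

**Step 3: a good event.** Let $\bar u^i$ be the deterministic vector obtained from $a$ by replacing $a_{x_{r'i'}}$ with $v_{i'}$, for all $r'$ and all $i'<i$. With high probability, the following four properties hold.

- **(E1)** All empirical inner products among the $g_j$ and the $w_j$ are within $12\tau$ of their means.
- **(E2)** $\|e\|_\infty\le2\tau$ and $\|e_{\mathcal S}\|_\infty\le\zeta/2$.
- **(E3)** For all $r$, $\big|m^{-1/2}\sum_i(-1)^i(e+E\bar u^i)_{x_{ri}}\big|\le\zeta$.
- **(E4)** Each group contains indices $j,j'$ with $\langle w_j,\varepsilon\rangle_{(n)}\ge2c_0\tau$ and $\langle w_{j'},\varepsilon\rangle_{(n)}\le-2c_0\tau$.

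Property (E1) follows from Hoeffding's inequality, as in Lemma A.1. For small $c$, it implies that all the $\hat\Sigma_{jj}$ and all the eigenvalues of $\hat\Sigma_{\mathcal{SS}}$ lie in $[1/2,3/2]$. In case (ii), so do the eigenvalues of $\hat\Sigma_{TT}$ for every $T$ with $|T|\le2S$.

Condition on a design that satisfies (E1). The $e_j$ and the sums $m^{-1/2}\sum_i(-1)^ie_{x_{ri}}$ are centred Gaussian, with variance at most $3/(2n)$. Hence (E2) holds, and these sums are at most $\zeta/2$ in modulus, outside an event of probability at most $2p^{-1/3}+4Sp^{-\kappa^2/12}$. This tends to zero in both cases.

The remaining part of (E3) is the deviation of the empirical mean of
$$F_r=m^{-1/2}\sum_i(-1)^ix_{ri}\sum_j\bar u^i_jg_j$$
from its expectation. We have $\|F_r\|\le5\sqrt{mS}\,b\le5Sb$ and $\zeta\|F_r\|_\infty\le8\sqrt m\,\zeta Sb\le16(Sb)^2$. By Bernstein's inequality, the deviation exceeds $\zeta/2$ with probability at most $2\exp(-\kappa^2\log p/(250S^2b^2))$. This is at most $2p^{-2}$ for small $c$, which proves (E3).

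For (E4), note that $\|w_j\|_{(n)}=1$ and that (E1) gives $\|w_j-w_{j'}\|_{(n)}\ge1$. By (G2), the conditional mean of the maximum of $\pm\langle w_j,\varepsilon\rangle_{(n)}$ over a group is at least $4c_0\tau$, for an absolute constant $c_0$. By (G1), this maximum is below $2c_0\tau$ with probability at most $p^{-2c_0^2}$. There are at most $\max(2,p^c)$ groups, so (E4) follows for small $c$.

The rest of the proof is deterministic and takes place on this event.

**Step 4: the largest correlation stays above a floor.** Call a time $k$ *early* if $\hat{\mathcal S}_k$ contains no inactive variable in case (i), or fewer than $q$ of them in case (ii). It suffices to prove that no $z_r$ is selected at an early time.

Let $k$ be early. The vector $u^k$ has at most $2S$ non-zero entries. By (4), the quantity
$$\|R_k\|_{(n)}^2-\|\varepsilon\|_{(n)}^2={}^tu^k\,\hat\Sigma\, u^k+2\,{}^te\,u^k$$
is non-increasing. Comparing it with its value at time 0, and using $\tau\le b$, we get
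$$\tfrac12\|u^k\|_2^2-6\sqrt S\,b\,\|u^k\|_2\le14Sb^2 .$$
Thus $\|u^k\|_2\le14\sqrt S\,b$ and $\|u^k\|_1\le20Sb$. For small $c$, it follows that $12\tau\|u^k\|_1\le\min(\zeta/2,c_0\tau)$. By (3), (E1) and (E2),
$$|\phi^k_j-(\Sigma u^k)_j|\le\zeta\quad(j\in\mathcal S),\qquad|\phi^k_j-(\Sigma u^k)_j|\le3\tau\le\alpha\quad(j\notin\mathcal S).\tag{8}$$
We claim that
$$M_k>L\zeta/8\quad\text{at every early time }k.\tag{9}$$

In case (ii), some group has no selected element. The index $j$ that (E4) provides in this group has $(\Sigma u^k)_j=0$. Hence $\phi^k_j\ge c_0\tau=L\zeta$.

In case (i), (E1) and (E4) provide an index $j$ in group $\iota$ with
$$|\phi_j^k|\ge(1-\eta)|\phi^k_{h_\iota}|+\sqrt\eta\,c_0\tau .$$
So $h_\iota$ can be selected only if $|\phi^k_{h_\iota}|\ge\Lambda:=c_0\tau/\sqrt\eta$. We take $\eta$ small enough that $\Lambda>2\zeta$.

Consider the pair $\pi=((\Sigma u^k)_{h_1},(\Sigma u^k)_{h_2})$. It starts at $((1-\theta^2)b/4,0)$, and between early times it changes only when $h_1$ or $h_2$ is selected.

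- If $\gamma<1$, the selected coordinate has modulus at least $(1-\gamma)\Lambda-\zeta$ after the step.
- If $\gamma=1$, one coordinate always has modulus at most $\zeta$. Indeed, only the other coordinate can be selected. The step reduces the selected one to at most $\zeta$ and raises the small one to at least $\theta\Lambda-\zeta$ in modulus.

Since $M_k\ge\|\pi\|_\infty-\zeta$, claim (9) holds for large $L$ and small $\eta$.

**Step 5: the first $qm$ iterations select each $x_{ri}$ once.** Suppose that the first $k<qm$ iterations have selected distinct variables $x_{ri}$. Then all times up to $k$ are early.

The $x_{ri}$ are orthogonal, so by (6) an unselected one has $(\Sigma u^k)_{x_{ri}}=b_i$. If $x_{ri}$ was selected at time $k_{ri}$, its correlation at that time was $b_i+\Delta_{ri}$, where
$$\Delta_{ri}=(e+Eu^{k_{ri}})_{x_{ri}},\qquad|\Delta_{ri}|\le\zeta .$$
Its coordinate is now
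$$u^k_{x_{ri}}=v_i-\gamma\Delta_{ri}.\tag{10}$$

The selections follow the order of the indices $i$, up to a window. Indeed, if $x_{ri}$ is selected while $x_{r'i'}$ is still unselected, then $b_i+\zeta\ge b_{i'}-\zeta$. This means that
$$i\le i'+W,\qquad W=\frac{2m\zeta}{\delta b}.\tag{11}$$

We now bound the competitors of the unselected $x_{ri}$. Let $U_r$ be the set of indices $i$ such that $x_{ri}$ is unselected. By (6) and (10),
$$(\Sigma u^k)_{z_r}=\frac{\theta\gamma}{\sqrt m}\Big(\sum_{i\in U_r}(-1)^ib_i-\sum_{i\notin U_r}(-1)^i\Delta_{ri}\Big).\tag{12}$$
By (11), a non-empty $U_r$ consists of all the indices above $\min U_r+W$ and at most $W+1$ others. Over the former, the alternating sum of the decreasing sequence $b_i$ is at most $b$ in modulus. With (5), we obtain
$$|(\Sigma u^k)_{z_r}|\le\frac\theta{\sqrt m}\big((W+2)b+m\zeta\big)\le\frac b4+\frac{6\alpha}\delta .$$
The other variables are bounded as follows.

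- A selected $x_{ri}$ has $|(\Sigma u^k)_{x_{ri}}|\le(1-4\delta)b+\alpha$.
- By (7) and $\rho\gamma\le\delta$, we have $|(\Sigma u^k)_{y_{ril}}|=|a_{y_{ril}}+\rho u^k_{x_{ri}}|\le(1-2\delta)b+4\alpha/\theta$.
- Every remaining variable has $|(\Sigma u^k)_j|\le b/4$.

By (8), every competitor thus has $|\phi_j^k|\le(1-2\delta)b+C'\alpha$, where $C'$ depends only on $\gamma$ and $\theta$. An unselected $x_{ri}$ has correlation at least $(1-\delta)b-\alpha$. If $L\delta>C'+1$, the next iteration therefore selects a new $x_{ri}$. This completes the induction, and (10)–(12) remain valid at time $qm$.

**Step 6: the correlation of $z_r$ is cancelled.** By (11), at time $k_{ri}$ every $x_{r'i'}$ with $i'<i-W$ has been selected, and none with $i'>i+W$ has. Since $qm\le S$,
$$\|u^{k_{ri}}-\bar u^i\|_1\le qm\zeta+q(2W+1)b\le5S\zeta/\delta+Sb/m .$$
Using (E1), (E3) and (5), we get, for small $c$,
$$\Big|m^{-1/2}\sum_i(-1)^i\Delta_{ri}\Big|\le\zeta+12\tau\,(10S\alpha/\delta+Sb)\le2\zeta .$$
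Equation (12) with $U_r=\emptyset$ then gives $|(\Sigma u^{qm})_{z_r}|\le\zeta$.

**Step 7: the variables $x$ and $z$ are frozen.** Let $k\ge qm$ be early, and suppose that no $x$ or $z$ variable has been selected after the first $qm$ iterations. The value $(\Sigma u^k)_{z_r}$ depends only on the $x$ and $z$ coordinates of $u^k$, so it has not changed. By (8) and (9), $|\phi^k_{z_r}|\le2\zeta<M_k$.

For the $x$ variables, we use the identity
$$(\Sigma u^k)_{x_{ri}}=\rho\sum_l(\Sigma u^k)_{y_{ril}}+(1-d\rho^2)\,u^k_{x_{ri}}-\theta^2v_i .$$
Recall that $d\rho=1-\delta$ and $|v_i|\le\zeta/\theta$. With (8) and (10), we obtain
$$|\phi^k_{x_{ri}}|\le(1-\delta)M_k+3\zeta/\theta .$$
By (9), this is less than $M_k$ once $L\ge24/(\delta\theta)$. So the variable selected at time $k$ is neither an $x$ nor a $z$. By induction, none of $z_1,\dots,z_q$ is selected at an early time. □

**Remark 2** These models also satisfy the empirical versions of $\mathbf H_{\mathbf{RE}^-}$ and $\mathbf H_{\mathbf S}$. The first was checked in Step 3. For the second, (E1) gives $\|\hat\Sigma_{\mathcal{SS}}^{-1}\hat\Sigma_{\mathcal Sj}-\Theta\Sigma_{\mathcal Sj}\|_1\le48S\tau$, which is at most $\eta/2$ for small $c$.

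## B Appendix: Proof for Gaussian designs

We prove Theorem 3.1. Since $n\ge N_1$ and $p\to\infty$, we have $S=o(n)$. Let $P_T$ be the empirical orthogonal projection onto the span of $(g_j)_{j\in T}$. By (G3), with high probability,
$$(1-o(1))\Sigma_{\mathcal{SS}}\preceq\hat\Sigma_{\mathcal{SS}}\preceq(1+o(1))\Sigma_{\mathcal{SS}},$$
$$\|(I-P_{\mathcal S})\varepsilon\|_{(n)}=(1+o(1))\sigma,\qquad\|Y\|_{(n)}\le2(\|f\|+\sigma).$$
We work on this event, which depends only on the active variables and the noise. Every vector $R$ then satisfies
$$\|P_{\mathcal S}R\|_{(n)}^2\le(1+o(1))\frac S\lambda\max_{j\in\mathcal S}\langle R,g_j\rangle_{(n)}^2.\tag{13}$$

### B.1 No inactive variable is selected

In this subsection, $R_k$, $M_k$, $\hat a^k$ and $\tilde k$ refer to Algorithm 1 run on the active variables only. This run stops, because each iteration before $\tilde k$ multiplies $\|R_k\|^2_{(n)}$ by at most $1-\gamma\psi^2/2$, while $\|R_k\|_{(n)}\ge\sigma/2$.

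For $j\notin\mathcal S$, write $g_j=\sum_{l\in\mathcal S}(\Theta\Sigma_{\mathcal Sj})_l\,g_l+w_j$. The variable $w_j$ is centred Gaussian, has variance at most 1, and is independent of the active variables and the noise. By $\mathbf H_{\mathbf S}$, the full and restricted runs coincide and stop together provided that, for all $j\notin\mathcal S$,
$$|\langle w_j,R_k\rangle_{(n)}|<\eta M_k\quad(k<\tilde k),\qquad|\langle w_j,R_{\tilde k}\rangle_{(n)}|\le\eta\psi\|R_{\tilde k}\|_{(n)}.\tag{14}$$
Condition on the active variables and the noise. The second part of (14) fails for some $j$ with probability at most $2p^{-\beta}$.

For the first part, let $\underline M_k=\min_{l\le k}M_l$, and fix $\varrho\in(1,2]$ with $\varrho^2<1+\beta$. We sort the times $k<\tilde k$ into classes defined by
$$\underline M_k\in[\mu,\varrho\mu),\qquad M_k\in[\mu',\varrho\mu'),$$
where $\mu\le\mu'$ are integer powers of $\varrho$. Since $\psi\sigma/2\le M_k\le4(\|f\|+\sigma)$, Hypothesis $\mathbf H_{\mathbf G}$ implies that there are $O(\log^2p)$ classes.

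Fix a class and let $Q_k=\|P_{\mathcal S}R_k\|_{(n)}^2$. This sequence has the same decrements as $\|R_k\|_{(n)}^2$. Applying (13) at the time where $\underline M_k$ is attained shows that $Q_k\le8S\mu^2/\lambda$ on the class.

Let $k<l$ belong to the class. We have $M_i\ge\mu$ for all $i\le l$, so (4) gives
$$\|\hat a^l-\hat a^k\|_1\le\sum_{i=k}^{l-1}\gamma M_i\le\frac2\mu(Q_k-Q_l).$$
Consequently,
$$\|R_k-R_l\|_{(n)}^2\le Q_k-Q_l+2M_l\|\hat a^l-\hat a^k\|_1\le\frac{9\mu'}\mu(Q_k-Q_l).$$
We can therefore use (G2) to compare $\langle w_j,R_k\rangle_{(n)}$ with $3\sqrt{\mu'/(\mu n)}\,\mathcal B(Q_k)$, where $\mathcal B$ is a standard Brownian motion. Since $\mathbb E\sup_{[0,t]}\mathcal B\le\sqrt t$, the maximum over the class satisfies
$$\mathbb E\max_k\langle w_j,R_k\rangle_{(n)}\le9\mu'\sqrt{S/(\lambda n)}=o(\mu').$$

By (2), each of these variables has standard deviation at most $\varrho\mu'/(\psi\sqrt n)$. By (G1), their maximum reaches $\eta\mu'$ with probability at most $p^{-(1+\beta)/\varrho^2+o(1)}$, uniformly over $j$ and the classes. A union bound over the two signs, the indices $j$ and the classes proves (14).

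### B.2 No active variable is missed

Let $R=R_{\tilde k}$. By (2) and (13),
$$\|R\|_{(n)}^2\le(1+o(1))\big(\sigma^2+S\psi^2\|R\|_{(n)}^2/\lambda\big).$$
The ratio $S\psi^2/\lambda=(1+\beta)N_1/n$ is at most $(1+\beta)/(1+2\beta)$. Hence
$$\|R\|_{(n)}^2\le(1+o(1))\frac{\sigma^2n}{n-(1+\beta)N_1}=O(\sigma^2).\tag{15}$$

Fix $j\in\mathcal S$, and set
$$T=\mathcal S\setminus\{j\},\qquad h=\sum_{l\in\mathcal S}\Theta_{jl}g_l,\qquad\tilde\varepsilon=\varepsilon+a_jh/\Theta_{jj}.$$
The variable $h$ has variance $\Theta_{jj}$, and the pair $(h,\tilde\varepsilon)$ is independent of $(g_l)_{l\in T}$. Moreover, $Y-\tilde\varepsilon$ is a fixed linear combination of $(g_l)_{l\in T}$.

Let $\tilde\sigma^2\ge\sigma^2$ be the variance of $\tilde\varepsilon$. Since $\mathbb E\,h\tilde\varepsilon=a_j$, we can write
$$h=a_j\tilde\varepsilon/\tilde\sigma^2+h',\tag{16}$$
where $h'$ is centred Gaussian, has variance at most $\Theta_{jj}$, and is independent of $((g_l)_{l\in T},Y)$.

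Let $R^{(j)}$ be the final residual of the algorithm run on $T$ with rule (2). We set $R^{(j)}=Y$ if $T$ is empty, and $R^{(j)}=0$ if this run does not stop. This residual is independent of $h'$. By (G1), (G3) and a union bound, with high probability and uniformly in $j\in\mathcal S$,
$$\|\tilde\varepsilon\|_{(n)}=(1+o(1))\tilde\sigma,\qquad\|P_T\tilde\varepsilon\|_{(n)}=o(\tilde\sigma),$$
$$|\langle h',R^{(j)}\rangle_{(n)}|\le\|R^{(j)}\|_{(n)}\sqrt{\Theta_{jj}/n}\,\big(\sqrt{2\log S}+(\log p)^{1/4}\big).$$

Suppose now that $j$ is missed. By Section B.1, the full run has then used only variables of $T$, so $R=R^{(j)}$ and $(I-P_T)R=(I-P_T)\tilde\varepsilon$. With (15), this gives
$$\langle\tilde\varepsilon,R\rangle_{(n)}=\|(I-P_T)\tilde\varepsilon\|_{(n)}^2+\langle P_T\tilde\varepsilon,R\rangle_{(n)}=(1+o(1))\tilde\sigma^2 .$$
On the other hand, rule (2) gives $|\langle h,R\rangle_{(n)}|\le\|\Theta_j\|_1\psi\|R\|_{(n)}$. Taking the inner product of (16) with $R$, we obtain
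$$|a_j|\le(1+o(1))\frac{\|R\|_{(n)}}{\sqrt n}\Big(\frac{\|\Theta_j\|_1}\eta\sqrt{2(1+\beta)\log p}+\sqrt{2\Theta_{jj}\log S}\Big).$$
The term $(\log p)^{1/4}$ has been absorbed in the $o(1)$, because $\sqrt{\Theta_{jj}}\le\|\Theta_j\|_1$. Squaring and using (15) yields
$$n-(1+\beta)N_1\le(1+\beta+o(1))N_2 .$$
For large $n$, this contradicts $n\ge(1+2\beta)(N_1+N_2)$. □
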